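# A Short Proof of a Corrected Multiplier Rule for Vector Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amahroq and Gadhi stated a Karush-Kuhn-Tucker rule, in terms of approximations, for regular vector problems with a constraint $0\in F(x)$, where $F$ has closed convex values. We show that the rule is false as printed. We then give a short proof of its full conclusion in separable Banach spaces, after adding a convexity hypothesis and a semicontinuity hypothesis. Neither can be omitted. The second is automatic for locally bounded approximations and also allows non-Lipschitz constraints. The proof needs no calculus for compositions, suprema or distance functions.

**Mathematics Subject Classification:** Primary 90C29; Secondary 49J52.

**Key words:** Approximation, Karush-Kuhn-Tucker multipliers, Regularity condition, Support function.

## 1. Introduction

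Optimality conditions under inclusion constraints have been obtained by several methods. Dien [6, 7] treats locally Lipschitz data through support functions, and Outrata [12] allows nonconvex set-valued mappings. Gadhi [10] studies non-Lipschitz multiobjective problems using the approximations of Jourani and Thibault [11].

This note deals with the problem

$$(P):\quad\begin{cases} f(x)\to M\text{-optimal}\\ \text{subject to } 0\in F(x),\end{cases}$$

where $X,Y$ are separable Banach spaces, $f:X\to\mathbb R^n$, $F:X\rightrightarrows Y$ has nonempty closed convex values, and $M\subset\mathbb R^n$ is a convex cone with $M\ne -M$.

Amahroq and Gadhi [2, Theorem 2] state a multiplier rule at regular solutions of $(P)$. Following Dien [7], they apply Ekeland's principle to the maximum of two distance functions. They then use a Fermat rule, a chain rule, rules for finite and infinite suprema, and a formula for an approximation of $d(0,F(\cdot))$.

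Their statement needs a correction (Example 1). We add convexity of the approximations, (H1), and a semicontinuity hypothesis, (H2). The argument in [2] tacitly relies on properties of this kind: it discards a closed convex hull, applies rules stated for bounded approximations, and uses a uniform Lipschitz estimate for support functions. We leave the regularity condition and the conclusion unchanged. Assumption (v) of [2] and the closedness of the barrier cone are not needed.

Our method is to maximize the Lagrangian over the multipliers in one strictly convex ball. The maximizer is unique, so a single separation and a mean value inequality on a segment replace all the calculus listed above. The shift of the cone, the use of Ekeland's principle and the role of regularity come from [2, 7]. Studying a maximum through its unique maximizer is Danskin's idea [5]. The strictly convex norm is a classical construction going back to Clarkson [3], and renorming the constraint space is a known device in regularity theory (see the discussion in [8]).

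Section 2 contains the hypotheses and preliminaries. Section 3 gives the theorem and the counterexamples, and Section 4 treats equality and inequality constraints.

## 2. Preliminaries

Closed unit balls are denoted by $\mathbb B$. Dual spaces, including $L(X,\mathbb R^n)=(X^*)^n$, carry the weak-star topology unless otherwise stated. Their balls are compact and metrizable, since $X$ and $Y$ are separable. (In [2], $\mathbb B_{Y^*}$ is assumed separable, which implies that $Y$ is.) For $S\subset X^*$ we write $\sup\langle S,v\rangle:=\sup_{x^*\in S}\langle x^*,v\rangle$.

Let $C:=\{x:0\in F(x)\}$. A point $\bar x\in C$ is *$M$-optimal* if $x\in C$ and $f(x)-f(\bar x)\in M$ imply $f(\bar x)-f(x)\in M$. Put

$$M^*:=\{m^*:\langle m^*,m\rangle\le0\ \ \forall m\in M\},\qquad C_F(y^*,x):=\sup_{y\in F(x)}\langle y^*,y\rangle .$$

As in [2], the barrier cone $Y_F^*:=\{y^*:C_F(y^*,x)<+\infty\}$ is assumed independent of $x$. The values of $F$ are closed and convex, as the distance formula in [2] presupposes. Hence

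$$0\in F(x)\iff C_F(y^*,x)\ge0\quad\text{for all }y^*\in Y^*. \tag{1}$$

DEFINITION 1 [1]. *A set $A_\varphi(x)$ of continuous linear mappings is an approximation of a mapping $\varphi$ at $x$ if, for every $\varepsilon>0$ and all $u$ sufficiently near $x$,*

$$\varphi(u)-\varphi(x)\in A_\varphi(x)(u-x)+\varepsilon\|u-x\|\,\mathbb B .$$

Fix $\bar x\in C$ and a closed ball $U$ centered at $\bar x$, which may be shrunk as needed. For $x\in U$ and $y^*\in Y_F^*$, we are given approximations $A_f(x)$ of $f$ and $A(y^*,x)$ of $C_F(y^*,\cdot)$ at $x$.

DEFINITION 2 [2]. *Problem $(P)$ is regular at $\bar x$ if, for $U$ small enough, there are $\delta,\gamma>0$ with the following property. Whenever $y^*\in Y_F^*$, $x\in U$ and $x^*\in A(y^*,x)$, some $\xi\in\delta\mathbb B_X$ satisfies*

$$C_F(y^*,x)+\langle x^*,\xi\rangle\ge\gamma\|y^*\| .$$

The remaining assumptions of [2] are that $Y_F^*$ is closed, that $d(0,F(x))\to0$ as $x\to\bar x$, and the following.

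- **(i)** If $x_j^*\in A(y_j^*,x_j)$, $x_j^*\overset{w^*}{\to}x^*$, $y_j^*\overset{w^*}{\to}y^*\in Y_F^*$ and $x_j\to x$, then $x^*\in A(y^*,x)$.
- **(ii)** $A_f(\bar x)$ is bounded and weak-star closed.
- **(iii)** $sA(y^*,x)\subset A(sy^*,x)$ for $s>0$.
- **(iv)** For every $\varepsilon>0$, $A_f(x)\subset A_f(\bar x)+\varepsilon\mathbb B$ for $x$ near $\bar x$.
- **(v)** If $\varepsilon>0$ and unit vectors $z_j^*\in Y_F^*$ converge in norm to $z^*$, then $A(z_j^*,x)\subset A(z^*,\bar x)+\varepsilon\mathbb B$ for $j$ large and $x$ near $\bar x$.

Of these we use only (i)–(iv). The two added hypotheses are:

**(H1)** The sets $A_f(\bar x)$ and $A(y^*,x)$ are convex.

**(H2)** The constraint data are semicontinuous in the following sense:

- **(a)** $C_F(y^*,\cdot)$ is upper semicontinuous on $U$ for each $y^*\in Y_F^*$;
- **(b)** $(y^*,x)\mapsto\sup\langle A(y^*,x),v\rangle$ is upper semicontinuous on $(Y_F^*\cap\mathbb B_{Y^*})\times U$ for each $v\in X$;
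- **(c)** $d(z,F(x))\to0$ as $x\to\bar x$ for each $z\in F(\bar x)$.

In [2], property (i) is called upper semicontinuity of $A$. Upper semicontinuity in the usual sense implies (b). Condition (c) is lower semicontinuity of $F$ at $\bar x$, which [2] assumes for $z=0$.

We need the following form of the classical mean value inequality for Dini derivatives.

LEMMA 1. *Let $t>0$, and let a real function $\varphi$ be lower semicontinuous on the segment $[x,x+tv]$. Suppose that at every point $u$ of the segment it has an approximation with $\sup\langle A_\varphi(u),v\rangle\le r$. Then $\varphi(x+tv)\le\varphi(x)+rt$.*

*Proof.* For $r'>r$, the function $s\mapsto\varphi(x+sv)-r's$ attains its minimum on $[0,t]$. By Definition 1 it takes smaller values immediately to the right of each $s<t$, so the minimum is at $t$. Compare with $s=0$ and let $r'\downarrow r$. □

The next result serves only to verify (H2) and is not used in the proof of Theorem 1.

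PROPOSITION 1. *Under (i), hypothesis (H2) holds if $A$ is locally bounded, that is, if for some $\ell$*

$$A(y^*,x)\subset\ell\,\mathbb B_{X^*}\quad\text{for all }y^*\in Y_F^*\cap\mathbb B_{Y^*},\ x\in U. \tag{2}$$

*Proof.* A function is continuous wherever it has a bounded approximation, which gives (a). By Lemma 1, $C_F(y^*,\bar x)\le C_F(y^*,x)+\ell\|x-\bar x\|$ for $y^*$ and $x$ as in (2). Thus, for $z\in F(\bar x)$,

$$d(z,F(x))=\sup_{y^*\in Y_F^*\cap\mathbb B_{Y^*}}\big[\langle y^*,z\rangle-C_F(y^*,x)\big]\le\ell\|x-\bar x\|,$$

which gives (c). If (b) failed, there would be $(y_j^*,x_j)\to(y^*,x)$, $x_j^*\in A(y_j^*,x_j)$ and $r$ with $\langle x_j^*,v\rangle\ge r>\sup\langle A(y^*,x),v\rangle$. A weak-star convergent subsequence of $(x_j^*)$ would then contradict (i). □

We also use two standard results.

- *Ekeland's principle* [9]. If $\Psi:U\to[0,+\infty)$ is lower semicontinuous, $\eta>0$ and $\Psi(\bar x)\le\eta^2$, then some $u\in U$ with $\|u-\bar x\|\le\eta$ minimizes $\Psi+\eta\|\cdot-u\|$ on $U$.
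- *The Krein–Šmulian theorem* [4, §V.12]. In the dual of a separable Banach space, a convex, sequentially weak-star closed set is weak-star closed. So (i) and (H1) make each $A(y^*,x)$ weak-star closed.

## 3. Optimality Conditions

THEOREM 1. *In the setting of Section 2, assume (i)–(iv), (H1) and (H2). If $\bar x$ is $M$-optimal and $(P)$ is regular at $\bar x$, then there are $m^*\in M^*$ with $\|m^*\|=1$ and $y^*\in Y_F^*$ such that*

$$\begin{cases}0\in m^*\circ A_f(\bar x)-A(y^*,\bar x),\\ C_F(y^*,\bar x)=0.\end{cases}$$

*Proof.* By (ii) and (iv), we may shrink $U$ so that $f$ has bounded approximations, and hence is continuous, on $U$.

Since $M$ is not a subspace, $0\notin\operatorname{ri}M$. Also $\operatorname{ri}M+\operatorname{cl}M\subset\operatorname{ri}M$ [13, Theorem 6.1], so $\operatorname{ri}M$ does not meet $-M$. Optimality therefore gives

$$f(x)-f(\bar x)\notin\operatorname{ri}M\quad\text{for all }x\in C. \tag{3}$$

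Fix a unit vector $e\in\operatorname{ri}M$ and a dense sequence $(z_j)_{j\ge1}$ in $\mathbb B_Y$. For $p=(m^*,y^*)$ set

$$Q(p):=\|m^*\|^2+\|y^*\|^2+\sum_j2^{-j}\langle y^*,z_j\rangle^2,\qquad K:=\{p\in M^*\times Y^*:Q(p)\le1\}.$$

The function $Q$ is strictly convex and weak-star lower semicontinuous, so $K$ is convex and compact.

*Step 1: choice of multipliers.* Take an integer $k$ so large that $\bar x+\frac2k\mathbb B_X\subset U$. For $x\in U$ define

$$L(p,x):=\langle m^*,f(x)-f(\bar x)-k^{-2}e\rangle-C_F(y^*,x),\qquad\Psi(x):=\max_{p\in K}L(p,x).$$

The function $L$ takes values in $[-\infty,+\infty)$. It is concave, positively homogeneous and upper semicontinuous in $p$. By (H2a) it is lower semicontinuous in $x$, and hence so is $\Psi$.

We have $\Psi(x)>0$. Otherwise $L(\cdot,x)\le0$ on $M^*\times Y^*$. Taking $m^*=0$ would give $x\in C$ by (1), and taking $y^*=0$ would give $f(x)-f(\bar x)\in k^{-2}e+\operatorname{cl}M$, contrary to (3).

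Since $\Psi(\bar x)\le k^{-2}$, Ekeland's principle provides $x_k$ with $\|x_k-\bar x\|\le1/k$ and

$$\Psi(x)\ge\Psi(x_k)-\tfrac1k\|x-x_k\|\quad\text{for all }x\in U. \tag{4}$$

As $\Psi(x_k)>0$, homogeneity forces $Q=1$ on the convex set of maximizers of $L(\cdot,x_k)$ over $K$. By strict convexity there is exactly one maximizer $p_k=(m_k^*,y_k^*)$. Comparing it with $(m_k^*,0)\in K$, we obtain

$$Q(p_k)=1,\qquad C_F(y_k^*,x_k)\le0. \tag{5}$$

*Step 2: approximate stationarity.* By (iv), there are $\rho_k\to0$ with $A_f(x)\subset A_f(\bar x)+\rho_k\mathbb B$ whenever $\|x-\bar x\|\le2/k$. Put $\varepsilon_k:=\rho_k+2/k$ and $D(p,x):=m^*\circ A_f(\bar x)-A(y^*,x)$. We claim that

$$0\in D(p_k,x_k)+\varepsilon_k\mathbb B_{X^*}. \tag{6}$$

The set on the right is convex. It is weak-star closed, being the sum of a closed set and two compact sets. If (6) fails, separation gives a unit vector $v\in X$ with

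$$\sup\langle D(p_k,x_k),v\rangle<-\varepsilon_k .$$

By (ii) and (H2b), there are a closed neighborhood $W$ of $p_k$ in $K$ and $t_0\in(0,1/k]$ such that the same inequality holds for $D(p,x)$ whenever $p\in W$, $y^*\in Y_F^*$ and $\|x-x_k\|\le t_0$. For such $(p,x)$, Definition 1 shows directly that $m^*\circ A_f(x)-A(y^*,x)$ is an approximation of $L(p,\cdot)$ at $x$. This set lies in $D(p,x)+\rho_k\mathbb B_{X^*}$, so Lemma 1 yields

$$L(p,x_k+tv)\le L(p,x_k)-2t/k\quad\text{for }p\in W,\ 0<t\le t_0. \tag{7}$$

(If $y^*\notin Y_F^*$, both sides equal $-\infty$.)

The boundary $\partial W$ of $W$ in $K$ is compact and omits the unique maximizer $p_k$. Hence $\beta:=\sup_{\partial W}L(\cdot,x_k)<L(p_k,x_k)$. For small $t>0$, the convex set

$$\{p\in K:L(p,x_k+tv)>\beta\}$$

contains $p_k$, by lower semicontinuity in $x$, and misses $\partial W$, by (7). Being connected, it lies in $W$. The maximum defining $\Psi(x_k+tv)$ is therefore attained in $W$, and (7) gives $\Psi(x_k+tv)\le\Psi(x_k)-2t/k$. This contradicts (4) and proves (6).

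*Step 3: passage to the limit.* By (6), there are $T_k\in A_f(\bar x)$ and $x_k^*\in A(y_k^*,x_k)$ with $\|x_k^*-m_k^*\circ T_k\|\le\varepsilon_k$. Along a subsequence,

$$m_k^*\to m^*\in M^*,\qquad y_k^*\overset{w^*}{\to}y^*,\qquad T_k\overset{w^*}{\to}T\in A_f(\bar x),$$

and so $x_k^*\overset{w^*}{\to}m^*\circ T$.

Regularity and (5) give $\gamma\|y_k^*\|\le\delta\|x_k^*\|$. If $m^*=0$, then $\|x_k^*\|\to0$, so $\|y_k^*\|\to0$ and $Q(p_k)\to0$, contrary to (5). Thus $m^*\ne0$.

For $z\in F(\bar x)$, (5) and (H2c) give $\langle y_k^*,z\rangle\le d(z,F(x_k))\to0$. As $0\in F(\bar x)$, it follows that $C_F(y^*,\bar x)=0$, and in particular $y^*\in Y_F^*$. Now (i) yields $m^*\circ T\in A(y^*,\bar x)$. Dividing $(m^*,y^*)$ by $\|m^*\|$ and using (iii) completes the proof. □

COROLLARY 1. *Theorem 2 of [2] holds whenever the approximations are convex and satisfy the local bound (2).*

*Proof.* Combine Proposition 1 and Theorem 1. □

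EXAMPLE 1. We show that neither (H1) nor (H2) can be omitted, even under all the assumptions of [2]. Take $X=\mathbb R^2$, $Y=\mathbb R$, $M=\mathbb R_+$ and $\bar x=0$. For $x=(s,t)$ let $f(x)=t$, $A_f(x)=\{(0,1)\}$ and $F(x)=\{g(x)\}$, so that $C_F(y^*,x)=y^*g(x)$. Consider two choices.

1. Let $g(x)=|s|+t^2$ and $A(y^*,x)=y^*\{(1,2t),(-1,2t)\}$. Then (H2) holds by Proposition 1.

2. Let $g(x)=s+t^2$ for $s\ge0$ and $g(x)=s-t^2$ for $s<0$, and let
$$A(y^*,x)=\{(a,b):y^*a\ge(y^*)^2,\ |b|\le2|y^*t|\}.$$
These sets are convex, so (H1) holds. They are approximations also at the points $(0,t)$, because for $s<0$ and any $t'$ we have $g(s,t')-g(0,t)=as$ with some $a\ge1$.

In both cases $|g(x)|=|s|+t^2$. Thus $C=\{0\}$, the point $\bar x$ is $M$-optimal, and $d(0,F(x))\to0$ as $x\to0$. We have $Y_F^*=\mathbb R$, and (i)–(iv) are immediate from the formulas. Property (v) follows from $A(\pm1,x)\subset A(\pm1,0)+2|t|\mathbb B$.

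Every $(a,b)\in A(y^*,x)$ has $|a|\ge|y^*|$. Hence regularity holds with $\delta=1$ and $\gamma=1/2$ on a ball where $|g|\le1/2$. However, $A(y^*,0)\subset\mathbb R\times\{0\}$ never contains $(0,m^*)$ with $m^*\ne0$, so the conclusion fails.

REMARK 1. Theorem 1 covers non-Lipschitz constraints. In the notation of Example 1, take $g(x)=s+s^{1/3}-t$ and $A(y^*,x)=\{(a,-y^*):y^*a\ge(y^*)^2\}$. These convex approximations satisfy (i), (iii), (H2) and the regularity condition at $0$.

REMARK 2. In the second case of Example 1, part (a) of (H2) fails. We do not claim that (b) and (c) are separately necessary. Whether they can be removed when (2) fails is not settled here.

## 4. Application

Consider, on a separable Banach space $X$, the scalar problem

$$(P^*):\quad\min f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (1\le i\le l),\qquad h_j(x)=0\ \ (1\le j\le q).$$

It is problem $(P)$ with $M=-\mathbb R_+$ and $F(x)=-(g(x),h(x))-\mathbb R_+^l\times\{0\}$. Here $Y_F^*=\mathbb R_+^l\times\mathbb R^q$, and on this cone

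$$C_F((\lambda,\mu),x)=-\langle\lambda,g(x)\rangle-\langle\mu,h(x)\rangle .$$

Regularity of $(P^*)$ is understood with respect to the approximations

$$A((\lambda,\mu),x):=-\sum_i\lambda_iA_{g_i}(x)-\sum_j\mu_jA_{h_j}(x).$$

THEOREM 2. *Let $\bar x$ be a solution at which $(P^*)$ is regular. Suppose that $f$ satisfies (ii) and (iv) with $A_f(\bar x)$ convex. Suppose that on $U$ the mappings $A_{g_i}$ and $A_{h_j}$ are convex-valued and uniformly bounded, with graphs sequentially closed in the norm $\times$ weak-star topology. Then there are $\lambda\in\mathbb R_+^l$ and $\mu\in\mathbb R^q$ such that*

$$\begin{cases}0\in A_f(\bar x)+\sum_i\lambda_iA_{g_i}(\bar x)+\sum_j\mu_jA_{h_j}(\bar x),\\ \lambda_ig_i(\bar x)=0,\qquad 1\le i\le l.\end{cases}$$

*Proof.* Properties (iii), (H1) and (2) are clear, and (i) follows by extracting a convergent subsequence from each summand. Proposition 1 and Theorem 1 give the inclusion, since necessarily $m^*=1$. They also give $\sum_i\lambda_ig_i(\bar x)=0$, and each term of this sum is nonpositive. □
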